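# On the Limits of Dual Model Shrinking

Claude

*Autonomous unpublished manuscript*

## Abstract

Model enumerators keep their output small by shrinking the models they find to partial assignments, or cubes. Dual shrinking accepts a cube if unit propagation refutes it together with a CNF encoding of the negated input. This test is cheaper than entailment, and its strength depends on the encoding. We show that no encoding of moderate size closes the gap in general.

Let $n$ be the number of input variables. For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all encodings of size at most $2^{n^\delta}$, even if propagation is replaced by DPLL search with up to $2^{n^\delta}$ conflicts per cube. For infinitely many $n$, the models of some polynomial-size circuit split into at most $2^{n^\varepsilon}$ disjoint cubes, while dual shrinking needs $2^{n^{1/2-\varepsilon}}$ cubes. For all large $n$, some polynomial-size circuit has at most $2^{n^\varepsilon}$ prime implicants and a polynomial-time entailment test, while dual shrinking needs $2^{n-o(n)}$ cubes. Both lower bounds are unconditional and allow the cubes to overlap. They assume that no irrelevant input variables are added and that learned clauses count towards the size of the encoding. The second proof also gives an exponential lower bound for De Morgan circuits of negation width $n-n^{1-\delta}$, for some $\delta>0$.

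## 1 Introduction

*Propositional model enumeration (All-SAT)* asks for a description of all models of a formula or circuit $F$. A solver answers with a list of cubes all of whose extensions are models. In *irredundant* enumeration the cubes must be pairwise contradicting, so that they form a *disjoint sum of products (DSOP)*. In *redundant* enumeration they may overlap. Each literal dropped from a cube doubles the number of models it stands for. The length of the list therefore depends on how well the solver shrinks its models.

Deciding whether a cube entails $F$ is coNP-complete, and solvers often use a cheaper sufficient test. Möhle, Sebastiani, and Biere [21] take a CNF encoding $N$ of $\neg F$ and keep those literals of a model which lead to a conflict in $N$ by unit propagation. They build an irredundant and a redundant enumerator on this *dual model shrinking*. They also point out that the cubes need not be minimal, and they propose to exploit the encoding to improve them. Ternary simulation, which is used in circuit All-SAT [11] and in model checking [8], accepts only cubes that pass the same test.

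**Example 1 (The encoding matters).** Let
$$F=(a\wedge b\wedge c)\vee(a\wedge b\wedge\neg c)\vee(a\wedge\neg b\wedge c)\vee(a\wedge\neg b\wedge\neg c),$$
and let $N$ consist of the negations of these four cubes. The cube $a$ entails $F$, but nothing propagates in $N\wedge a$. Dual shrinking needs two cubes, for instance $a\,b$ and $a\,\neg b$. With the equivalent encoding $N'=(\neg a)$, one cube suffices.

There are two natural remedies. One is to pay for entailment checks [20], which can shorten the output considerably in practice [10]. The other is to choose a better encoding. Masina et al. [19] showed that the CNF conversion has a large effect on enumeration. Sebastiani [27] showed that the standard conversions do not remove the difference between evaluating a formula to true and entailing it. These results concern particular conversions. They leave open whether every circuit has *some* small dual encoding on which propagation is nearly as good as entailment.

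Lower bounds over all encodings are known for a different task. Bessiere et al. [4] simulate unit propagation by monotone circuits. They conclude that for some constraints no small encoding detects *every* inconsistent partial assignment; see also Gwynne and Kullmann [13]. Ikenmeyer et al. [14] and Jukna [15] obtain the analogous conclusion for ternary simulation. An enumerator, however, needs only one cube for each model, and it may choose that cube to suit the encoding. A lower bound for enumeration must exclude all such choices, although a small encoding always recognizes the total models.

The closest result of this kind that we know is due to Jukna and Lingas [16]. They consider circuits for monotone functions that may extend each prime implicant by up to $\omega$ negative literals, and they call $\omega$ the *negation width*. Their reduction to monotone circuits loses a factor of at least $\min\{\omega^\ell,\ell^\omega\}$, where $\ell$ is the maximum length of a prime implicant. It gives no superpolynomial bound once $\omega\ge n/2$.

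**Our contributions.** We answer the question negatively in both settings. For every $\varepsilon>0$ we find a $\delta>0$ and two families of polynomial-size circuits with the following cube counts. The last column holds for every dual encoding of size at most $2^{n^\delta}$, and for DPLL checks with at most $2^{n^\delta}$ conflicts per cube.

| Enumeration | Suitable polynomial-time shrinking | Dual shrinking |
|---|---|---|
| irredundant (Theorem 1, infinitely many $n$) | at most $2^{n^\varepsilon}$ | at least $2^{n^{1/2-\varepsilon}}$ |
| redundant (Theorem 2, all large $n$) | at most $2^{n^\varepsilon}$ | at least $2^{n-n^{1-\delta}}$ |

The lower bounds do not depend on decision heuristics, backtracking, or blocking clauses. The second has asymptotically the same exponent as listing all $2^n$ assignments. The exponent $1/2$ in the first cannot be raised without proving that #P has no polynomial-size circuits. We also obtain an exponential lower bound for circuits of negation width $n-n^{1-\delta}$, for some $\delta>0$ (Theorem 3). Negation width $n$ is no restriction at all.

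The results concern shrinking on the input variables of $F$. They do not cover a dual solver whose learned clauses exceed the size bound in total, or a re-encoding that adds irrelevant input variables.

**Structure of the paper.** Section 2 fixes the notation. Section 3 turns dual shrinking into a monotone computation, and Section 4 proves the monotone lower bound used in both constructions. Enumeration without and with repetition is treated in Sections 5 and 6. Section 7 discusses tightness and scope, and Section 8 concludes.

## 2 Preliminaries

Logarithms and entropies are binary, and $\ln$ is the natural logarithm.

### 2.1 Cubes and Covers

Let $F$ be a Boolean function over a set $X$ of $n$ variables. A *cube* is a consistent set of literals. It *omits* the variables which do not occur in it, and a total assignment is a cube that omits none. A cube *entails* $F$, or is an *implicant* of $F$, if all total assignments containing it are models. Inclusion-minimal implicants are *prime*. A *cover* of $F$ is a set of implicants such that every model contains one of them. A DSOP is a cover whose cubes are pairwise contradicting.

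### 2.2 Dual Encodings

A *dual encoding* of $F$ is any CNF $N(X,T)$ with $\exists T\,[N]\equiv\neg F$. The auxiliary variables $T$ need not be functions of $X$. The *size* of $N$ is $|X\cup T|$ plus the number of literal occurrences.

A cover is *$s$-certified* if there is one dual encoding $N$ of size at most $s$ such that, for every cube $I$ of the cover, some DPLL run refutes $N\wedge I$ with at most $s$ conflicts. The run may decide any variables in any order. A refutation by unit propagation alone has one conflict.

We write $\operatorname{cov}_s(F)$ for the least number of cubes in an $s$-certified cover. This minimum ranges over all encodings and all choices of cubes, whether disjoint or not.

### 2.3 Monotone Circuits

A *monotone circuit* has binary AND and OR gates and may use constants. We view its input as a set, namely the set of inputs with value 1.

A *checker* for $F$ is a monotone circuit which has one input for each of the $2n$ literals and rejects every total assignment falsifying $F$. By monotonicity, it rejects every cube that does not entail $F$.

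### 2.4 Polynomials

We use three standard results over the finite field $\mathbb F_q$.

* *Schwartz–Zippel lemma.* A nonzero polynomial of total degree at most $D$ vanishes at a uniformly random point with probability at most $D/q$.
* *Weil's bound* [18, Theorem 5.38]. If $q$ is prime and $P$ is univariate of degree $D$ with $1\le D<q$, then $\bigl|\sum_{j\in\mathbb F_q}\exp(2\pi\mathrm i\,P(j)/q)\bigr|\le(D-1)\sqrt q$.
* *List decoding* [12]. Given at most $q$ points of $\mathbb F_q^2$ with distinct first coordinates, all polynomials of degree at most $D$ through more than $\sqrt{Dq}$ of them can be listed in time polynomial in $q$.

## 3 Dual Shrinking as a Monotone Computation

The following proposition combines the simulation of Bessiere et al. [4] with Kullmann's levels of unit propagation [17].

**Proposition 1.** *If a cover of $F$ is $s$-certified, where $s\ge2$, then some checker for $F$ with $2^{O(\log^2s)}$ gates accepts all its cubes.*

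*Proof.* Let $N$ be the encoding, with $v\le s$ variables. We define monotone circuits $R_k$ on sets $Z$ of literals over $X\cup T$. The circuit $R_0$ accepts if $Z$ contains the complements of all literals of some clause. For $k\ge1$, let $Z_0=Z$ and
$$Z_{i+1}=Z_i\cup\{\ell: R_{k-1}(Z_i\cup\{\neg\ell\})=1\},\qquad R_k(Z)=R_0(Z_v).$$
The circuit $R_k$ uses $2v^2$ copies of $R_{k-1}$, so it has $s^{O(k+1)}$ gates.

If $Z$ is contained in a total model of $N$, then $R_k(Z)=0$. This is clear for $k=0$. For $k\ge1$, the induction hypothesis shows that a literal false in the model is never added. Hence $Z_v$ is contained in the model.

Conversely, suppose $Z$ contains a cube $I$, and $N\wedge I$ is refuted by a decision tree with fewer than $2^{k+1}$ leaves, each falsifying a clause. Then $R_k(Z)=1$. Again this is clear for $k=0$. For $k\ge1$, walk down from the root, always entering the larger subtree. The other subtree has fewer than $2^k$ leaves. By induction, the first $i$ literals of the walk belong to $Z_i$. The walk reaches a leaf within $v$ steps, so $R_0(Z_v)=1$.

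A propagation step is a query one of whose answers falsifies the reason clause. A DPLL run with at most $s$ conflicts thus gives a tree with at most $s(v+1)$ leaves. Take $k=\lfloor\log(s(v+1))\rfloor$ and set the inputs for literals over $T$ to 0. Every assignment falsifying $F$ extends to a model of $N$, so the result is a checker. ∎

*Note:* Both enumerators of [21], run without irrelevant variables on a Tseitin encoding of size $s$, output $s$-certified covers. For the redundant one this is the side condition of its shrinking rule. The last cube may be a total model, which yields a conflict by propagation as well.

The irredundant enumerator starts from $N_0=t_0\wedge N'$ and adds *dual blocking clauses*. Its encoding $N_i$ replaces the unit $t_0$ by $t_0\vee\dots\vee t_i$ and contains the Tseitin clauses of $t_j\leftrightarrow m_j$ for cubes $m_1,\dots,m_i$. This creates no new conflicts. Indeed, suppose propagation on $N_0\wedge I$ ends without conflict. In the resulting assignment, make $t_j$ true if $m_j$ is satisfied and false if $m_j$ is falsified. Now no clause of $N_i$ is unit or falsified, so propagation on $N_i\wedge I$ finds no conflict either.

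## 4 A Monotone Lower Bound for Product Distributions

Consider $k$ positions, each with a finite alphabet. A *pattern* is a set of pairs $(j,\sigma)$ with distinct positions $j$, where $\sigma$ is a letter for position $j$. A *word* is a pattern using all positions. Let $\nu=\nu_1\times\dots\times\nu_k$ be a product distribution on words in which every letter has positive probability. For a pattern $\alpha$, put
$$\nu(\alpha)=\Pr_{y\sim\nu}[\alpha\subseteq y].$$
The monotone circuits in this section have one input for each pair.

We use Razborov's approximation method [25] with robust sunflowers and spread distributions [26, 2, 6]. A general criterion of this type appears in [5]. We give a full proof because we need arbitrary marginals over arbitrary alphabets. Let $w\ge128$ be an integer, and put $\kappa=16w^3$ and $\gamma=2^{-4w^2}$.

**Proposition 2.** *Let $\pi$ be a distribution on nonempty patterns of size at most $2w$. Suppose that $\Pr_{\beta\sim\pi}[\alpha\subseteq\beta]\le\kappa^{-|\alpha|}\nu(\alpha)$ for every pattern $\alpha$. Then $y\sim\nu$ contains a pattern from the support of $\pi$ with probability at least $1-\gamma$.*

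*Proof.* Color the positions independently and uniformly with $\lambda=2w^2$ colors. For a fixed color, let
$$W=\sum_\beta\pi(\beta)\,\frac{\lambda^{|\beta|}}{\nu(\beta)}\,\mathbf 1[\beta\subseteq y\text{ and all positions of }\beta\text{ have this color}].$$
Then $\mathbb E\,W=1$. Two patterns that disagree at a position contribute nothing to $W^2$. Hence
$$\mathbb E\,W^2\le\sum_{\beta,\beta'}\pi(\beta)\pi(\beta')\frac{\lambda^{|\beta\cap\beta'|}}{\nu(\beta\cap\beta')}\le\sum_\beta\pi(\beta)\sum_{\alpha\subseteq\beta}\Bigl(\frac\lambda\kappa\Bigr)^{|\alpha|}\le\Bigl(1+\frac1{8w}\Bigr)^{2w}\le\frac43 .$$
By the Cauchy–Schwarz inequality, $\Pr[W=0]\le1/4$.

So there is a coloring for which the probability of $W=0$, averaged over the colors, is at most $1/4$. For this coloring the $\lambda$ events depend on disjoint sets of positions and are independent. By the inequality of arithmetic and geometric means, all of them occur with probability at most $4^{-\lambda}=\gamma$. ∎

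**Proposition 3.** *Let $k<2^w$, and let $b$ be a random pattern with*
$$\Pr[\alpha\subseteq b]\le w^{-4|\alpha|}\nu(\alpha)\qquad\text{whenever }|\alpha|\le2w.\tag{1}$$
*Let $G$ be a monotone circuit with at most $2^w$ gates which rejects $y\sim\nu$ with probability at least $1/2$. Then $G$ accepts $b$ with probability at most $2/7$.*

*Proof.* We may assume that the output of $G$ is a gate. Start with the set $\mathcal Y$ of all words. While there are a gate $g$ and a pattern $\alpha$ of size at most $2w$ for which
$$\{y\in\mathcal Y:\alpha\subseteq y,\ g(y)=0\}\tag{2}$$
is nonempty and has measure at most $\gamma\nu(\alpha)$, remove this set from $\mathcal Y$. Each pair $(g,\alpha)$ is used at most once. The total measure removed is therefore at most $2^w\gamma(k+1)^{2w}\le2^{w-2w^2}<1/2$.

For the final set $\mathcal Y$, say that a pattern *forces* a node of $G$ if the node has value 1 on all words of $\mathcal Y$ containing the pattern. The empty pattern does not force the output.

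Fix a gate $g$ and $1\le i\le2w$. Let $\mathcal A$ be the set of inclusion-minimal patterns forcing $g$ that have size $i$. We claim that
$$\sum_{\beta\in\mathcal A}\nu(\beta)\le\kappa^i.\tag{3}$$
Write $W(\alpha)=\sum_{\beta\in\mathcal A,\,\beta\supseteq\alpha}\nu(\beta)$. If (3) fails, choose a maximal pattern $\alpha$ with $W(\alpha)>\kappa^{i-|\alpha|}\nu(\alpha)$. It is contained in a member of $\mathcal A$. The containment is proper, since $W(\beta)=\nu(\beta)$ for $\beta\in\mathcal A$.

For $\alpha\subseteq\beta\in\mathcal A$, give $\beta\setminus\alpha$ the probability $\nu(\beta)/W(\alpha)$. By the maximality of $\alpha$, this distribution satisfies the hypothesis of Proposition 2. So a random word containing $\alpha$ contains a member of $\mathcal A$ with probability at least $1-\gamma$. The set (2) thus has measure at most $\gamma\nu(\alpha)$ and must be empty. Then $\alpha$ forces $g$, which contradicts the minimality of the members of $\mathcal A$. This proves (3).

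By (1) and (3), $b$ contains a minimal pattern of size $i$ forcing $g$ with probability at most $(\kappa/w^4)^i\le8^{-i}$. Call $b$ *bad* if this happens for some gate and some $w<i\le2w$. The probability that $b$ is bad is at most $2^w\sum_{i>w}8^{-i}\le1/7$.

If $b$ is not bad, then every node with value 1 on $b$ is forced by a subset of $b$ of size at most $w$. This follows by induction over the circuit. Inputs, constants, and OR gates are immediate. At an AND gate, the union of the two subsets forces the gate and has size at most $2w$. It contains a minimal forcing pattern, which has size at most $w$ because $b$ is not bad.

Hence an accepted $b$ is bad or contains a minimal pattern forcing the output whose size is between 1 and $w$. The second event has probability at most $\sum_{i\ge1}8^{-i}=1/7$. ∎

## 5 Model Enumeration Without Repetition

Our first function looks for a low-degree polynomial in its input, as does Andreev's function [3, 1]. We modify that function so that the polynomial is unique and can be found efficiently. Each value is represented by the winner of a tournament. It takes few cubes to say who has won, but many to say that nobody has.

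### 5.1 Construction

Let $w$ be sufficiently large, let $q$ be a prime with $w^{20}\le q\le2w^{20}$, and let $\Gamma=\{0,\dots,\lfloor q/w^4\rfloor-1\}\subseteq\mathbb F_q$. Let $\mathcal P$ consist of the $q^{2w}$ monic polynomials of degree $2w+1$ with constant term zero. The positions are the nonzero elements of $\mathbb F_q$, each with alphabet $\Gamma$. For $P\in\mathcal P$ define
$$A_P=\{j\ne0:P(j)\in\Gamma\},\qquad b_P=\{(j,P(j)):j\in A_P\}.$$

Let $L$ be a positive integer. Each position has a tournament on the players $\Gamma\times\{1,\dots,L\}$, with one Boolean variable for each game. Thus
$$n=(q-1)\binom{|\Gamma|L}{2},$$
and every literal names the loser of one game. A tournament has *value* $\sigma$ if some player $(\sigma,l)$ wins all its games. It has at most one value.

An assignment is a model of $F$ if there is a $P\in\mathcal P$ such that tournament $j$ has value $P(j)$ for every $j\in A_P$.

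### 5.2 Proofs

**Proposition 4.** *For distinct $P,P'\in\mathcal P$ we have $|A_P\cap A_{P'}|\ge w^{12}/5$.*

*Proof.* Write the indicator function of $\Gamma$ as $\sum_ac_a\exp(2\pi\mathrm i\,a\sigma/q)$, where $|a|<q/2$. Then $c_0=|\Gamma|/q\ge1/(2w^4)$. Summing a geometric series gives $|c_a|\le1/(2|a|)$ for $a\ne0$, so $\sum_a|c_a|\le2+\ln q$.

If $(a,a')\ne(0,0)$, then $aP+a'P'$ is not constant. Either it has degree $2w+1$, or it equals $a(P-P')$, which is nonzero and has constant term zero. We expand the product of the two indicator functions, apply Weil's bound, and discard $j=0$:
$$|A_P\cap A_{P'}|\ge c_0^2q-2w\sqrt q\,(2+\ln q)^2-1\ge w^{12}/4-O(w^{11}\log^2w).\qquad∎$$

**Proposition 5.** *The function $F$ has a DSOP with at most $q^{2w}L^q$ cubes. In time polynomial in $n$ one can decide whether an assignment is a model and, if so, find the cube of this DSOP that it contains.*

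*Proof.* For each $P$, and each choice of a player $(P(j),l_j)$ for every $j\in A_P$, take the cube stating that these players win all their games. These cubes cover $F$.

Two different cubes with the same $P$ name different winners of some tournament, so they contradict each other. Two distinct polynomials of $\mathcal P$ agree at no more than $2w$ points. By Proposition 4 they differ at some position in $A_P\cap A_{P'}$, where their cubes name different winners.

Given an assignment, compute the values of those tournaments that have one. A polynomial witnessing a model passes through at least $|A_P|\ge w^{12}/5>\sqrt{(2w+1)q}$ of the resulting points. List all such polynomials and test each of them. ∎

**Proposition 6.** *Assume $2nq\le2^{w-1}$. If a checker $C$ for $F$ with at most $2^{w-1}$ gates accepts all cubes of a cover $M$, then $|M|>2^{L/8-3}$.*

*Proof.* Suppose $|M|\le2^{L/8-3}$. For every model $z$ fix a cube $I(z)\in M$ contained in $z$.

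Make the following choices independently and uniformly:

* an outcome $z_j^*$ of every tournament $j$;
* a *representative* among the $L$ players $(\sigma,l)$, for every $j$ and $\sigma$;
* a polynomial $P\in\mathcal P$.

Let $z_j^\sigma$ arise from $z_j^*$ by reversing all games lost by the representative of $\sigma$. Let $z$ equal $z_j^{P(j)}$ for $j\in A_P$ and $z_j^*$ elsewhere. Then $z$ is a model. Call a literal *outside* if it belongs to a tournament $j\notin A_P$.

Given $P$, the outside part of $z$ is uniform. By a union bound over $M$, the cube $I(z)$ has at least $L/8$ outside literals with probability at most $|M|\,2^{-L/8}\le1/8$.

Given $P$ and $z$, the representatives in the outside tournaments are still uniform. So each outside literal of $I(z)$ names a representative as loser with probability $1/L$. Altogether, with probability at least $3/4$, none of them does. Fix the outcomes $z_j^*$ and the representatives so that this holds for at least three quarters of the polynomials, which we call *good*.

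Let $Z$ be the set of literals of the outcomes $z_j^*$ whose loser is not a representative. Define
$$G(b)=C\Bigl(Z\cup\bigcup_{(j,\sigma)\in b}z_j^\sigma\Bigr).$$
Each input of $C$ is a constant or an OR of at most $q$ inputs of $G$. So $G$ is a monotone circuit with at most $2^w$ gates.

If $P$ is good, the argument of $C$ for $b=b_P$ contains $I(z)$. Hence $G$ accepts $b_P$ with probability at least $3/4$.

Now let $\nu$ be uniform on words $y$. The part of $Z$ in tournament $j$ is contained in every $z_j^\sigma$. So the argument of $C$ for $b=y$ is a total assignment whose tournaments have the values given by $y$. It is a model only if $y$ contains some $b_P$. This has probability at most $q^{2w}|\Gamma|^{-w^{12}/5}\le1/2$. Thus $G$ rejects $y$ with probability at least $1/2$.

Finally, the values of a uniform $P\in\mathcal P$ at any $2w$ distinct nonzero points are independent and uniform. For $|\alpha|\le2w$ this gives
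$$\Pr[\alpha\subseteq b_P]=q^{-|\alpha|}\le w^{-4|\alpha|}\nu(\alpha).$$
We have contradicted Proposition 3. ∎

**Theorem 1 (Irredundant enumeration).** *For every $\varepsilon>0$ there are a $\delta>0$ and functions $F_n$ on $n$ variables, for infinitely many $n$, such that*

1. *$F_n$ can be evaluated in polynomial time;*
2. *$F_n$ has a DSOP with at most $2^{n^\varepsilon}$ cubes, and the cube belonging to a given model can be found in polynomial time;*
3. *$\operatorname{cov}_s(F_n)\ge2^{n^{1/2-\varepsilon}}$ for all $s\le2^{n^\delta}$.*

*Proof.* Let $a=\lceil21/\varepsilon\rceil$ and $L=w^a$, and let $w$ grow. Then $L^2\le n\le8w^{60}L^2$.

Proposition 5 gives the first two items, since $\log(q^{2w}L^q)\le w^{21}\le n^\varepsilon$. Take $\delta=1/(3(2a+61))$, so that $n^\delta\le w^{1/3}$. The checker of Proposition 1 then has at most $2^{w-1}$ gates, and Proposition 6 applies. Since $L\ge n^{1/2-15/a}/3$ and $15/a<\varepsilon$, the third item follows. ∎

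## 6 Redundant Model Enumeration

The last proof applies to cubes that contain a small fraction of the variables. To reach $2^{n-o(n)}$ we must also exclude cubes that contain nearly all of them.

The idea is to switch on a few random zeros of a model. With small but sufficient probability, the cube accepted for the model omits all of them. Our function is designed so that afterwards the new ones cannot be told from the old ones. This gives many accepted cubes inside a single assignment. We have no control over which cubes these are, so we need a monotone lower bound for *every* sufficiently dense set of words.

### 6.1 Construction

Let $w$ be sufficiently large, and put
$$d=4w^{80},\qquad k=d\,w^{39},\qquad t=2wk^2,\qquad r=2wt=d^3.$$
Let $q$ now be the least power of two with $q\ge6dr$. Let $\Lambda=\mathbb F_q^3$ and $Q=|\Lambda|$. All these numbers are polynomial in $w$, and $rQ=O(w^{1200})$. We make no attempt to optimize the exponents.

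The elements of $\Lambda$ are called *labels*. For a label $\sigma$, let
$$\varphi(\sigma)=\bigl(\sigma_1^{i_1}\sigma_2^{i_2}\sigma_3^{i_3}\bigr)_{0\le i_1,i_2,i_3<d}\in\mathbb F_q^{\,r}.$$
A list of labels is *independent* if its images under $\varphi$ are linearly independent, and *dependent* otherwise. We use the same terms for patterns over $\Lambda$.

Let $m\ge wQ$ be a multiple of $Q$. Take $n_0=rm$ variables $x_v$, divided into $r$ blocks of size $m$. Give each variable a *tag* $\tau(v)\in\Lambda$, so that every tag occurs $m/Q$ times in each block. Under an assignment, a block is *tight* if it has exactly $Q-1$ ones. The label of a tight block is the sum of the tags of its ones.

Define $h(x)=1$ if and only if

* every block has at least $Q-1$ ones, and
* the labels of the tight blocks are independent.

Switching on a variable in a model can only delete one label from the list. Hence $h$ is monotone. Moreover, a model remains a model if we keep only $Q$ ones in every block that has more.

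Finally, $F$ is obtained from $h$ by replacing each $x_v$ with the parity $z_{v,1}\oplus\dots\oplus z_{v,w}$ of fresh variables.

### 6.2 Proofs

A *curve* is a map $c\colon\mathbb F_q\to\Lambda$ whose three coordinates are polynomials of degree less than $2w$. A *random tight assignment* is uniform among the assignments $x$ with all blocks tight.

**Proposition 7.** *A random tight assignment satisfies $h$ with probability at least $1/2$. Every list of more than $6wd$ values of one curve is dependent.*

*Proof.* For every $\sigma\in\Lambda$, some permutation of a block adds $\sigma$ to all tags. Since $Q-1$ is odd and the characteristic is two, it adds $\sigma$ to the label. So the $r$ labels are uniform, and they are stochastically independent.

Fewer than $r$ vectors lie in a hyperplane of $\mathbb F_q^{\,r}$. The vector $\varphi(\sigma)$ lies in that hyperplane only if $\sigma$ is a zero of a fixed nonzero polynomial of degree less than $3d$. By the Schwartz–Zippel lemma, the list of labels is dependent with probability at most $3dr/q\le1/2$.

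For a curve $c$, each coordinate of $\varphi(c(\xi))$ is a polynomial in $\xi$ of degree less than $6wd$. So all these vectors lie in the span of $6wd$ coefficient vectors. ∎

#### 6.2.1 Dense Sets of Words

The next proof finds an approximate product distribution in an arbitrary dense set by conditioning on random coordinates. This device is known as pinning or correlation rounding [22, 24]. Detecting curves by a rank computation is a technique from list decoding [7].

**Proposition 8.** *Let $B\subseteq\Lambda^t$ with $|B|\ge w^{-3t}Q^t$. Let $G$ be a monotone circuit which rejects every word in $B$ and accepts every dependent pattern whose pairs all occur in words of $B$. Then $G$ has more than $2^w$ gates.*

*Proof.* Put $\Delta=3\log w$. Let $a$ be uniform in $B$, and let $\mathbf j=(j_1,\dots,j_t)$ be an independent random ordering of the positions. For $0\le i<t$ define
$$\eta_i=\log Q-H(a_{j_{i+1}}\mid\mathbf j,a_{j_1},\dots,a_{j_i}).$$
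By symmetry, and because conditioning does not increase entropy, $0\le\eta_0\le\eta_1\le\cdots$. The chain rule gives $\sum_i\eta_i\le t\Delta$, and so $\eta_{t/2}\le2\Delta$. Divide $[0,t/2]$ into $wk$ intervals of length $k$. One of them, $[i,i+k]$, satisfies
$$\eta_{i+k}-\eta_i\le\frac{2\Delta}{wk}.$$

Condition on $\mathbf j$ and $a_{j_1},\dots,a_{j_i}$. Let $\mu$ be the conditional distribution of the next $k$ letters. Let $\nu_1,\dots,\nu_k$ be its marginals and $\nu$ their product. Averaging over the conditioning, we have
$$\mathbb E\sum_{l=1}^k\bigl(\log Q-H(\nu_l)\bigr)=k\eta_i\le2k\Delta,$$
$$\mathbb E\,\mathrm{KL}(\mu\,\|\,\nu)=\mathbb E\Bigl[\sum_{l=1}^kH(\nu_l)-H(\mu)\Bigr]=\sum_{l=0}^{k-1}(\eta_{i+l}-\eta_i)\le\frac{2\Delta}w\le\frac13 .$$
By Markov's inequality we can fix the conditioning so that
$$\sum_{l=1}^k\bigl(\log Q-H(\nu_l)\bigr)\le18k\log w\qquad\text{and}\qquad\mathrm{KL}(\mu\,\|\,\nu)\le1.\tag{4}$$

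Rename these $k$ positions $1,\dots,k$, take the support of $\nu_l$ as the alphabet of position $l$, and set all other inputs of $G$ to 0. Every word in the support of $\mu$ is part of a word in $B$ and is therefore rejected. By Jensen's inequality,
$$\nu(\operatorname{supp}\mu)=\mathbb E_{y\sim\mu}\frac{\nu(y)}{\mu(y)}\ge2^{-\mathrm{KL}(\mu\|\nu)}\ge\frac12 .$$
So $G$ rejects $y\sim\nu$ with probability at least $1/2$.

It remains to construct a random pattern that $G$ often accepts. Let $p=w^{-37}$. Call $\sigma$ *heavy* at position $l$ if $\nu_l(\sigma)>1/(pQ)$, and let $\theta_l$ be the total probability of the heavy letters. There are at most $pQ$ of them, so
$$H(\nu_l)\le1+\log Q-\theta_l\log(1/p).$$
Together with (4), this gives $\sum_l\theta_l\le k(18\log w+1)/(37\log w)\le k/2$.

Fix distinct $\xi_1,\dots,\xi_k\in\mathbb F_q$ and choose a uniformly random curve $c$. Using independent coins, put the pair $(l,c(\xi_l))$ into $b$ with probability
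$$\min\{1,\ pQ\,\nu_l(c(\xi_l))\}.$$
Any $2w$ of the values $c(\xi_l)$ are independent and uniform. Hence $\Pr[\alpha\subseteq b]\le p^{|\alpha|}\nu(\alpha)$ for $|\alpha|\le2w$, which implies (1).

Position $l$ is used with probability at least $p(1-\theta_l)$, so $\mathbb E|b|\ge pk/2$. These events are pairwise independent. By Chebyshev's inequality, $\Pr[|b|<pk/4]\le8/(pk)\le1/2$. Since $pk/4=dw^2/4>6wd$, Proposition 7 shows that $b$ is dependent with probability at least $1/2$.

Every pair of $b$ occurs in a word of $B$, so $G$ accepts $b$ with probability at least $1/2$. By Proposition 3, $G$ has more than $2^w$ gates. ∎

#### 6.2.2 Few Literals Can Be Dropped

**Proposition 9.** *Let $C$ be a checker for $h$ with at most $2^w$ gates, and let $x$ be a random tight assignment. The probability that $C$ accepts some cube $I\subseteq x$ omitting at least $2n_0/w$ variables is less than $2^{-w}$.*

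*Proof.* Suppose not. Such a cube omits at least $2n_0/w-rQ\ge n_0/w$ zeros of $x$.

Pick $t$ zeros of $x$ one after another, each uniformly from the blocks not used so far. Let $A$ be the set of blocks used, and let $R=(R_j)_{j\in A}$ be the chosen variables. All blocks have equally many zeros. So $A$ is independent of $x$, and given $A$ and $x$ the $R_j$ are independent uniform zeros of their blocks.

Let $E$ be the event that $C$ accepts $x$ with the variables of $R$ omitted. If $x$ contains a cube as in the statement, fix one. Whatever the earlier picks were, the next pick is omitted by that cube with probability at least $(n_0/w-tm)/n_0=1/(2w)$. By monotonicity,
$$\Pr[E]\ge2^{-w}(2w)^{-t}.$$

Let $x'$ be $x$ with the variables of $R$ switched on. For $j\in A$, let $U_j$ be the set of the $Q$ ones of $x'$ in block $j$. Given $A$ and $x'$, the tuple $R$ is uniform on $\prod_{j\in A}U_j$. Call a tuple in this product *accepted* if $C$ accepts $x'$ with its variables omitted. Then $E$ says that $R$ is accepted.

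Several variables of $U_j$ may have the same tag, and we next remove these repetitions. Let $D_j$ be the number of variables in $U_j$ with the tag of $R_j$, and let $D=\prod_{j\in A}D_j$. Given $A$, the $D_j$ are independent, and
$$\mathbb E\,D_j=1+(Q-1)\frac{m/Q-1}{m-1}\le2.$$
The Cauchy–Schwarz inequality and $t\ge w$ give
$$\mathbb E\Bigl[\frac{\mathbf 1_E}D\Bigr]\ge\frac{\Pr[E]^2}{\mathbb E\,D}\ge4^{-w}(8w^2)^{-t}\ge w^{-3t}.$$
So we can fix $A$ and $x'$ such that the sum of $1/D$ over all accepted tuples is at least $w^{-3t}Q^t$.

In each $U_j$ choose, independently and uniformly, one *representative* of every tag that occurs. A tuple consists of representatives with probability $1/D$. Fix a choice for which at least $w^{-3t}Q^t$ accepted tuples consist of representatives.

Identify a representative $v\in U_j$ with the pair
$$\Bigl(j,\ \sum_{u\in U_j\setminus\{v\}}\tau(u)\Bigr).$$
Its letter is the label that block $j$ gets when $v$ is switched off in $x'$. Distinct representatives give distinct pairs. The accepted tuples of representatives thus form a set $B$ of at least $w^{-3t}Q^t$ words on the positions $A$.

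For a set $b$ of such pairs, let $G(b)=1$ if and only if $C$ *rejects* $x'$ with the variables of $b$ omitted. A monotone circuit for $G$ with at most $2^w$ gates is obtained from $C$ as follows. Fix all inputs other than the positive literals of the representatives to their values under $x'$. Then interchange AND with OR, and 0 with 1.

The circuit $G$ rejects all words in $B$. If $b$ is a dependent pattern, switching off its variables in $x'$ produces tight blocks with dependent labels. This assignment falsifies $h$, and it contains $x'$ with those variables omitted. So $C$ rejects that cube and $G(b)=1$. This contradicts Proposition 8. ∎

#### 6.2.3 Counting Cubes

**Proposition 10.** *For all sufficiently large $w$ and all $n\ge w^{1203}$ there is a function $F$ on $n$ variables such that*

1. *whether a cube entails $F$ can be decided in time polynomial in $n$;*
2. *every prime implicant of $F$ has at most $w^{1203}$ literals;*
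3. *every cover of $F$ accepted by a checker with at most $2^w$ gates has at least $2^{n-5n/w}$ cubes.*

*Proof.* We have $n\ge w^2rQ$. Let $m$ be the largest multiple of $Q$ with $wrm\le n$. Then $m\ge wQ$, and $n_1=wn_0$ satisfies $n-n/w\le n_1\le n$. Take the function $F$ of Section 6.1 and add $n-n_1$ dummy variables. For the third item we can ignore them, by setting them to 0 in the checker and in the cover.

For a cube $I$, let $x^I_v=1$ if and only if $I$ assigns all of $z_{v,1},\dots,z_{v,w}$ and their parity is odd. Every extension of $I$ has a parity vector $x\ge x^I$, and some extension has $x=x^I$. Since $h$ is monotone, $I$ entails $F$ exactly if $h(x^I)=1$. This is decided by counting and Gaussian elimination. At most $rQ$ ones of $x^I$ are needed, so a prime implicant has at most $wrQ$ literals. This proves the first two items.

Let $C$ be a checker for $F$ with at most $2^w$ gates. Let $\mathcal Z$ be the set of assignments $z$ whose parity vector $x$ has all blocks tight. Then $|\mathcal Z|\ge2^{n_1-n_0}$. For uniform $z\in\mathcal Z$, the vector $x$ is a random tight assignment.

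For an index $i\le w$, the variables $z_{v,i'}$ with $i'\ne i$ are independent of $x$. Once they are fixed, each $z_{v,i}$ equals $x_v$ or $\neg x_v$, and $C$ becomes a checker for $h$.

Suppose $C$ accepts a cube $I\subseteq z$ omitting at least $2n_0$ variables. Then at least $2n_0/w$ of these have the same index $i$, and by monotonicity $C$ accepts $z$ with only those omitted. By Proposition 9 and a union bound over $i$, this happens with probability at most $w2^{-w}\le1/4$.

By Proposition 7, at least half of $\mathcal Z$ consists of models. So at least $|\mathcal Z|/4$ models contain no accepted cube that omits $2n_0$ or more variables. Any other cube covers at most $2^{2n_0}$ assignments. The cover therefore has at least
$$2^{n_1-3n_0-2}\ge2^{n-5n/w}$$
cubes. ∎

**Theorem 2 (Redundant enumeration).** *For every $\varepsilon>0$ there are a $\delta>0$ and functions $F_n$ on $n$ variables, for all sufficiently large $n$, such that*

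1. *whether a cube entails $F_n$ can be decided in polynomial time, so that in particular $F_n$ has polynomial-size circuits;*
2. *$F_n$ has at most $2^{n^\varepsilon}$ prime implicants;*
3. *$\operatorname{cov}_s(F_n)\ge2^{n-n^{1-\delta}}$ for all $s\le2^{n^\delta}$.*

*Proof.* We may assume $\varepsilon\le1$. Apply Proposition 10 with $w=\lfloor n^{\varepsilon/2406}\rfloor$. There are at most $(2n+1)^{n^{\varepsilon/2}}\le2^{n^\varepsilon}$ prime implicants. For $\delta=\varepsilon/5000$ we have $n^{2\delta}=o(w)$. So the checker of Proposition 1 has at most $2^w$ gates, and $5n/w\le n^{1-\delta}$. ∎

An enumerator that shrinks each model to a prime implicant of $F_n$ and then blocks it never outputs a cube twice. Hence *every* run of it outputs at most $2^{n^\varepsilon}$ cubes.

*Note:* Other choices of $w$ give further separations. For $w=\lceil\log^3n\rceil$ there are only quasi-polynomially many prime implicants, and $\operatorname{cov}_s(F)\ge2^{n-o(n)}$ for every polynomial $s$.

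For $w=\lceil2^{\sqrt{\log n}}\rceil$ the function has *formulas* of polynomial size. Indeed, parities, counts, and the vectors $\varphi(\sigma)$ are computable in depth $O(\log n)$, and the rank test in depth $O(\log^2w)=O(\log n)$ [23]. This function has $2^{n^{o(1)}}$ prime implicants, and $\operatorname{cov}_s(F)\ge2^{n-o(n)}$ for every quasi-polynomial $s$.

### 6.3 Application to Negation Width

A *De Morgan circuit* has AND and OR gates over literals. It *produces* the terms obtained by multiplying it out. Suppose it computes a monotone function. Its *negation width* [16] is the least $\omega$ such that, for every prime implicant, it produces a cube consisting of that implicant and at most $\omega$ negative literals.

**Theorem 3 (Negation width).** *There are a $\delta>0$ and, for infinitely many $n$, monotone functions on $n$ variables with polynomial-size circuits such that every De Morgan circuit computing them with at most $2^{n^\delta}$ gates has negation width greater than $n-n^{1-\delta}$.*

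*Proof.* Take $h$ with $m=wQ$, so that $n=n_0=wrQ\le w^{1202}$, and let $\delta=1/1203$. A De Morgan circuit for $h$ is a checker, and it accepts every cube it produces. By Propositions 7 and 9, there is a model $x$ with all blocks tight such that every accepted cube $I\subseteq x$ omits fewer than $2n/w$ variables.

The ones of $x$ form a prime implicant with fewer than $n/w$ literals. Every cube extending it by negative literals is contained in $x$. If the circuit produces such a cube, the cube has more than $n-3n/w\ge n-n^{1-\delta}$ negative literals. ∎

## 7 Discussion

The deficit $n^{1-\delta}$ in Theorem 2 has the right form, as the following upper bound shows.

**Proposition 11.** *Suppose the prime implicants of $F$ have at most $\ell<n$ literals and entailment is decidable by polynomial-size circuits. Then $\operatorname{cov}_s(F)\le(\ell+1)\,2^{n-\lfloor n/(\ell+1)\rfloor}$ for some polynomial $s$.*

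*Proof.* Choose $\ell+1$ disjoint sets of $\lfloor n/(\ell+1)\rfloor$ variables. Every prime implicant misses one of them. So $F$ is the disjunction, over these sets, of the tests whether the assignment with that set omitted entails $F$. The cubes passing these tests form a cover of the stated size. Each test reads only the variables outside its set. Unit propagation therefore refutes each of these cubes together with the Tseitin encoding of the negated disjunction. ∎

In Theorem 1, the exponent $1/2$ is the limit of what can be proved without a new lower bound for general circuits. The proof branches on frequent literals, in the manner of Ehrenfeucht and Haussler [9].

**Proposition 12.** *Let $F_n$ be any family satisfying items 1 and 2 of Theorem 1. If all functions in #P have polynomial-size circuits, then $\operatorname{cov}_s(F_n)\le2^{O(n^{1/2+\varepsilon}\log n)}$ for some polynomial $s$.*

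*Proof.* Let $M$ be the DSOP, which we may assume to be nonempty. We build a decision tree. Suppose at least two cubes of $M$ are consistent with the current path $J$. Let $a_v$ and $b_v$ be the fractions of them that contain $v$ and $\neg v$.

Two independent random such cubes differ with probability at least $1/2$, and then they contradict each other on an unassigned variable. Hence $\sum_v2a_vb_v\ge1/2$. Some literal over an unassigned variable thus occurs in a fraction of at least $1/(2\sqrt n)$, and we branch on its variable.

A path falsifies the chosen literal at most $2\sqrt n\ln|M|+1$ times. So the tree has at most $(n+1)^{2\sqrt n\ln|M|+1}$ leaves. At every leaf $J$ that is consistent with a cube $I\in M$, output $J\cup I$. These cubes cover $F_n$.

Membership in $M$ is decidable in polynomial time: extend the cube to a total assignment and apply items 1 and 2. So the branching variable and the cube $I$ can be computed from $J$ with a #P oracle, and hence by polynomial-size circuits.

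We obtain a polynomial-size circuit for $F_n$ which follows the tree and then tests $I$. It accesses an input literal only through a gate whose other input is a computed selector bit, and the selector determines that gate whenever the literal is not needed. Unit propagation on the Tseitin encoding therefore evaluates this circuit from $J\cup I$ alone. ∎

Three restrictions of our results deserve mention.

First, some bound on the size of the encoding is necessary. The negation of any cover is itself a dual encoding that certifies that cover.

Second, clauses learned by the dual solver are covered only as long as all of them fit into the size bound. We prove nothing about entailment checks by unrestricted clause learning.

Third, our functions have no irrelevant variables, and adding some can help. For the function $F$ of Theorem 2, let $F'(X,Y)$ state that $Y$ describes an implicant of $F$ which $X$ satisfies. Then $F'$ has polynomial-size circuits and $\exists Y\,[F']\equiv F$. Dual shrinking of $F'$ followed by projection onto $X$ can return any prime implicant of $F$. In this re-encoding the main solver chooses the implicant, and the entailment test has become part of the input.

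## 8 Conclusion

Improving the dual encoding cannot in general replace entailment checks. For all dual encodings of size at most $2^{n^\delta}$, shrinking by unit propagation, ternary simulation, or bounded DPLL search may need $2^{n-o(n)}$ cubes where a polynomial-time entailment test gives at most $2^{n^\varepsilon}$. An exponential gap remains when the small cover is required to be disjoint.

Our exponents $\delta$ are very small, so the results are asymptotic. It would be interesting to know whether the separation persists for encodings whose size is a fixed positive power of the size of the smallest cover. It also remains open whether a bound over all encodings holds when each cube may be certified by its own polynomial-size resolution refutation.
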